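# Optimal Network Size for Approximate Information Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a network must be to aggregate information in the model of Kearns, Roth, and Ryu (SODA 2026). Each agent in a directed acyclic graph regresses a common label on one of $d$ features and on its parents' predictions, and forwards only the result. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam showed that, under any fixed limit of at least two parents, reproducing the best linear predictor *exactly* takes $\Theta(d^2)$ agents. This holds whether or not the designer knows the distribution.

We determine the optimal number of agents at *every* excess error $\varepsilon$ when the designer knows the distribution. Under the standard normalization, it is $\Theta(1/\varepsilon)$ for $\varepsilon\ge 1/d$, then $\Theta(d\log(1/\varepsilon)/\log d)$ down to $\varepsilon=d^{-d}$, and $\Theta(d^2)$ below that. In particular, $O(d)$ two-parent agents reach any inverse-polynomial error, with no assumption on conditioning. A designer who does not know the distribution needs $\Theta(d^2)$ agents already at error $d^{-3}$.

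For the upper bound, we show that least-squares agents can add, scale, and project vectors exactly, at a constant number of agents per operation. The lower bound combines a volume estimate on the positive semidefinite cone with a count of all networks.

## 1 Introduction

Many learning systems are built from parts that see different data and exchange only their conclusions. Every part is a model that must be trained and run, so the number of parts is a basic cost of the system. How many are needed to compete with a single learner that sees all the data?

Kearns, Roth, and Ryu [KRR26] give a model in which this question is precise. Agents sit in a directed acyclic graph. Each fits a linear predictor of a common label from its own features and its parents' predictions. The *excess error* of the network is the amount by which the mean squared error of its output exceeds that of the best linear predictor on all $d$ features.

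Bateni et al. [BHH+26c] let a designer choose the network, with one feature and at most $b$ parents per agent. An *adaptive* designer knows the distribution, and an *oblivious* designer does not. For every fixed $b\ge2$, they prove that both designers need $\Theta(d^2)$ agents to reach excess error zero. This suggests that passing only predictions costs a factor of $d$ in size, and that knowing the distribution does not help.

Their lower bound rests on algebraic independence, so it gives no explicit error below which a network must be large. For a target error $\varepsilon>0$, their constructions use $O(\min\{1/\varepsilon,d^2\})$ agents, which is already quadratic at $\varepsilon=d^{-2}$. This leaves open whether the quadratic cost is needed for accurate aggregation or only for exact aggregation.

### 1.1 Our results

Let $N_b(d,\varepsilon)$ and $\overline N_b(d,\varepsilon)$ be the numbers of agents that the adaptive and the oblivious designer need to guarantee excess error at most $\varepsilon$ on normalized distributions. Section 2 gives the definitions. Our main result determines the first quantity throughout its range.

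**Theorem 1.1.** *Fix $b\ge2$. For all $d\ge4$ and $0\le\varepsilon\le1/4$, with constants depending only on $b$,*

$$
N_b(d,\varepsilon)=
\begin{cases}
\Theta(1/\varepsilon), & \varepsilon\ge 1/d,\\
\Theta\big(d\log_d(1/\varepsilon)\big), & d^{-d}\le\varepsilon\le1/d,\\
\Theta(d^2), & \varepsilon\le d^{-d}.
\end{cases}
$$

For every constant $C$, error $d^{-C}$ therefore costs $O(d)$ agents. This is within a constant factor of the number needed merely to observe each feature. Between linear and quadratic size, the best error achievable with $n$ agents is $d^{-\Theta(n/d)}$. With one parent per agent it is $\Theta(1/n)$ [BHH+26c].

Our networks also have depth $O(d)$. Depth $d$ is necessary when $\varepsilon<1/(2d^3)$ [BHH+26c, Proposition D.6], so in that range they are optimal in size and depth at once.

A short argument shows that the oblivious designer needs $\Omega(d\min\{d,\varepsilon^{-1/3}\})$ agents (Proposition 5.3). Knowing the distribution thus saves a factor of $\Theta(d)$ at error $d^{-3}$, although it saves only a constant factor at error zero. Table 1 collects the bounds.

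*Table 1: Number of agents for $d\ge4$ and a fixed parent limit $b\ge2$.*

| Excess error | Earlier adaptive bound [BHH+26c] | Adaptive designer | Oblivious designer |
|---|---|---|---|
| $1/d\le\varepsilon\le1/4$ | $O(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ | $\Omega(d\varepsilon^{-1/3})$ |
| $d^{-3}\le\varepsilon\le1/d$ | $O(\min\{1/\varepsilon,d^2\})$ | $\Theta(d)$ | $\Omega(d\varepsilon^{-1/3})$ |
| $d^{-d}\le\varepsilon\le d^{-3}$ | $O(d^2)$ | $\Theta(d\log_d(1/\varepsilon))$ | $\Theta(d^2)$ |
| $\varepsilon\le d^{-d}$ | $O(d^2)$, tight at $\varepsilon=0$ | $\Theta(d^2)$ | $\Theta(d^2)$ |

The middle rate has a simple reading. The global predictor has $d$ coefficients, each needed to about $\log(1/\varepsilon)$ bits. The designer cannot set any agent's weights, but choosing an agent's parents conveys about $\log d$ bits. Our upper bound turns these bits into coefficients at constant overhead. Our lower bound shows that, below quadratic size, the real numbers fitted by the agents add at most a constant factor.

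We work in the population model with exact fits, and the constant in the upper bound is very large. We make no claim about numerical stability. We leave the oblivious rate open for errors well above $d^{-3}$.

## 2 Preliminaries

The features $x_1,\dots,x_d$ and the label $Y$ have finite second moments. We write $\langle U,V\rangle=\mathbb E[UV]$ and $\|U\|^2=\mathbb E[U^2]$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_v$ is the projection onto the span of a vector $v$.

A *network* is a directed acyclic graph of agents, with one feature assigned to each agent and one agent marked as the output. An agent predicts $P_VY$, where $V$ is spanned by its feature and its parents' predictions. The global predictor is $f^*=P_{\operatorname{span}\{x_1,\dots,x_d\}}Y$. All predictions lie in the span of the features. So we may replace $Y$ by $f^*$, and the excess error of a prediction $f$ is $\|f^*-f\|^2$.

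Following [BHH+26c], a distribution is *normalized* if

$$
\|x_j\|\le1\ \text{ for all }j,\qquad f^*=\sum_j w_j^*x_j\ \text{ for some } w^* \text{ with }\sum_j|w_j^*|\le1 .
$$

The number $N_b(d,\varepsilon)$ is the least $n$ such that every normalized distribution has a network with at most $n$ agents, at most $b$ parents per agent, and excess error at most $\varepsilon$. For $\overline N_b(d,\varepsilon)$, a single network must serve all normalized distributions.

We use three results of [BHH+26c].

**Fact 2.1** (their Theorem 4.1). *For every normalized distribution and every $n\ge1$, some path of $n$ agents has excess error at most $1/(n+1)$.*

**Fact 2.2** (their Theorem 6.2). *Some two-parent network with $O(d^2)$ agents outputs $f^*$ for every distribution with finite second moments. If the network may depend on the distribution, it can also have depth $O(d)$.*

**Fact 2.3** (their Lemma E.8). *Suppose $\langle g,f_i\rangle=\|f_i\|^2$ for $i=1,2,3$. Then $P_{\operatorname{span}\{f_1,f_2,f_3\}}g$ can be obtained by at most $300$ projections of $g$, each onto the span of at most two vectors among the $f_i$ and the earlier results.*

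## 3 Related Work

Kearns, Roth, and Ryu [KRR26] introduce the model and bound the error along paths that repeatedly cover all features. Pal [Pal26] strengthens their lower bound, and Bateni et al. [BHH+26b] find the optimal rate on such paths. The model has been extended to classification [BHH+26a] and to finite samples with short messages [BHH+26d]. These works analyze a given network.

The closest work is [BHH+26c], and we take several ideas from it. One is the view of predictions as points, in which a fit is the foot of a perpendicular. Another is the calculus of complex multipliers, with its identities, which we use in Appendix A.2. They use that calculus to reach one point. We use it to construct prescribed directions that can be reused indefinitely. Their size lower bound moves the covariance matrix along a line that the network cannot detect, until the matrix becomes singular. Our lower bound iterates this move and keeps track of volume.

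Other ingredients are classical. Arithmetic by intersecting lines goes back to von Staudt. Saving a logarithmic factor with a table of digits is familiar from addition chains [Bra39, Pip80], and counting networks follows Shannon [Sha49]. Lowering the rank of a positive semidefinite matrix within an affine subspace is the argument of Barvinok [Bar95] and Pataki [Pat98].

Lower bounds for solving linear systems from matrix-vector products appear in [BHSW20, DEM26]. They concern an algorithm chosen before the matrix. Our designer chooses afterwards, so we need a success probability small enough to sum over all networks.

## 4 Upper bound on the number of agents

**Theorem 4.1.** *Let $d\ge2$ and $d^{-d}\le\varepsilon\le1/d$. Every normalized distribution has a two-parent network with excess error at most $\varepsilon$, depth $O(d)$, and $O(d\log_d(1/\varepsilon))$ agents.*

The plan is to compute $\sum_jw_j^*x_j$ term by term. The obstacle is that an agent always outputs its best fit, while a partial sum may be a poor predictor. We therefore represent intermediate vectors by the directions of lines through predictions. All constants in this section and in Appendices A and B are absolute.

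### 4.1 Predictions as points

If $f^*=0$, one agent suffices. Otherwise, renumber the features so that $\langle f^*,x_1\rangle\ne0$, and create a source observing $x_1$. It predicts a nonzero multiple $h$ of $x_1$. Put

$$
g=f^*-h,\qquad z_j=x_j-P_{x_1}x_j .
$$

Then $g=\sum_jw_j^*z_j$ and $\|z_j\|\le1$. We may assume $g\ne0$. Let $E$ be the orthogonal complement of $g$ in $\operatorname{span}\{z_1,\dots,z_d\}$.

For $y\in E$, let $\varphi(y)=P_{g+y}\,g$, which is a nonzero multiple of $g+y$. Call the point $y$ *available* if some agent predicts $h+\varphi(y)$. That agent has excess error $\|g-\varphi(y)\|^2\le\|y\|^2$. Our goal is thus an available point of norm at most $\sqrt\varepsilon$. If the point $0$ ever becomes available we stop, so assume that it never does.

The *foot* of an affine subspace $L\subseteq E$ is its point $c$ of least norm. We write $F(C)$ for the foot of the affine hull $\operatorname{aff}C$ of a set $C$. The span of $g+L$ is the orthogonal sum of $\mathbb R(g+c)$ and the direction space of $L$. Since $g$ is orthogonal to the latter,

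$$
P_{\operatorname{span}(g+L)}\,g=\varphi(c). \tag{1}
$$

Write $z_j=\tau_jg+u_j$ with $u_j\in E$. If $\tau_j\neq0$, we call feature $j$ *finite* and associate with it the point $\xi_j=u_j/\tau_j$. Otherwise we call it *infinite*. For $y\in E$, define

$$
v_j(y)=z_j-\tau_j(g+y)=u_j-\tau_jy,\qquad F_j(y)=y-P_{v_j(y)}\,y .
$$

So $F_j(y)$ is the foot of $y+\mathbb Rv_j(y)$. By (1), if $p$ and $q$ are available, one new agent provides any of the following points:

- $F(p,q)$, by observing $x_1$ and receiving the predictions for $p$ and $q$;
- $F_j(p)$, by observing $x_j$ and receiving $h$ and the prediction for $p$;
- $\xi_j$ for a finite feature $j$, by observing $x_j$ and receiving $h$.

We use no other agents. From $g=\sum_jw_j^*z_j$ we get $\sum_jw_j^*\tau_j=1$ and

$$
\sum_jw_j^*\,v_j(y)=-y\qquad\text{for all }y\in E. \tag{2}
$$

In particular, some feature is finite. Also, every $y\ne0$ is *improved* by some feature $j$, meaning that $\|F_j(y)\|<\|y\|$.

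**Lemma 4.2.** *The foot of a set $C$ of $k$ available points can be obtained from $C$ by $O(k^2)$ operations $(p,q)\mapsto F(p,q)$.*

*Proof.* Apply Fact 2.2 with label $g$ and features $\varphi(p)$ for $p\in C$. Each agent of that network projects $g$ onto the span of at most three vectors, all of which are projections of $g$. Fact 2.3 replaces it by at most $300$ pairwise projections. By (1), these are operations $F(p,q)$, and the final result is $\varphi(F(C))$. ∎

### 4.2 Holding a direction

A *cluster* is a nonempty finite set $C$ of available points with $F(C)\notin C$. Equivalently, all its points are strictly longer than its foot. A union of clusters is a cluster. Adding an available point longer than $F(C)$ to a cluster $C$ also gives a cluster.

A line is *rich* if it contains eight available points other than its foot. A vector $v\in E$ is *held* if $v=0$ or some rich line is parallel to $v$. The next two lemmas are proved in Appendix A.

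**Lemma 4.3.** *With $O(1)$ agents we can obtain a rich line and a cluster $C_*$ of $O(1)$ points such that:*

1. *$C_*$ contains four affinely independent points $y_0,\dots,y_3$ and their foot $y_*$;*
2. *$\|y_*\|<\|\xi_j\|$ for every finite feature $j$;*
3. *$\|F(C_*)\|<\|F_j(y_*)\|$ for every feature $j$.*

**Lemma 4.4.** *Once a rich line exists, each of the following can be held using $O(1)$ further agents:*

1. *the difference of two points in a cluster of $O(1)$ points;*
2. *$P_Uv$ and $v-P_Uv$, where $v$ is held and $U$ is spanned by $O(1)$ held vectors;*
3. *a vector spanning $U\cap U'$, where $U$ and $U'$ are spanned by $O(1)$ held vectors and meet in a line.*

These operations are exact. Their cost does not depend on any length or angle, and they need no general position assumption.

### 4.3 Arithmetic

A held vector is known only up to scale. To fix scales we use homogeneous coordinates. A triangle has at most one right angle, so we may number the points of Lemma 4.3 so that

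$$
e=P_{y_1-y_0}(y_2-y_0)\ne0 .
$$

Let $W=E\cap e^\perp$, and let $\pi$ be the projection onto $W$. Note that $y_*\in W$. We say that $a\in W$ is *stored* if $e+a$ is held.

By Lemma 4.4, we can hold $e$, and we can hold $\pi v$ whenever $v$ is held. Hence every stored vector can be held with $O(1)$ agents.

Call an available point *outer* if it is longer than $F(C_*)$. The points of $C_*$ are outer, and so are all $\xi_j$ and $F_j(y_*)$ once they are available. Adding two outer points to $C_*$ gives a cluster, so their difference can be held with $O(1)$ agents.

**Lemma 4.5.** *Each of the following can be stored using $O(1)$ further agents:*

1. *$\pi(p-q)$, for outer points $p,q$;*
2. *$a+a'$ and $a-a'$, for stored $a,a'$;*
3. *$P_va$, for stored $a$ and held $v\in W$;*
4. *$\lambda a$, for stored $a$, provided that $a'$ and $\lambda a'$ are stored for some $a'\ne0$.*

The proof is in Appendix B. Store the nonzero vector $s=\pi(y_2-y_0)$, and call a real number $\lambda$ *stored* if $\lambda s$ is stored. By item 4, multiplying a stored vector by a stored number takes $O(1)$ agents.

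**Lemma 4.6.** *After a one-time cost of $O(d)$ agents, the following holds for every integer $k\ge1$. If $|\lambda|\le d^k$, then $O(k)$ agents suffice to store a number within $d^{-k}$ of $\lambda$.*

*Proof.* Store $0,1,\dots,d$ by repeated addition. The pair $(s,ds)$ lets us multiply by $d$, and the pair $(ds,s)$ lets us divide by $d$. The integer $\lfloor d^k|\lambda|\rfloor$ has at most $2k+1$ digits in base $d$. Build it by Horner's rule, divide by $d$ a total of $k$ times, and subtract the result from $0$ if $\lambda<0$. ∎

### 4.4 The network

It remains to bring the features into storage. A feature may be uncorrelated with the label and reachable only through a long chain of other features. We follow such chains and rescale after each link, so that no precision is lost along the way.

*Proof of Theorem 4.1.* Put $v_j=v_j(y_*)$ and $a_j=\pi v_j$. For a finite feature we have $z_j=\tau_j(g+\xi_j)$, so Lemma 4.3(2) gives $|\tau_j|\,\|g+y_*\|\le\|z_j\|\le1$. Hence $\|a_j\|\le\|v_j\|\le2$ for all $j$. By (2),

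$$
\sum_jw_j^*a_j=-y_*,\qquad\text{and so}\qquad\|y_*\|\le2 .
$$

Let $\eta=\varepsilon/8$, and let $k$ be the least integer with $d^k\ge128d/\varepsilon$. Then $k=O(\log_d(1/\varepsilon))$.

**Selecting features.** Call $j$ a *root* if $|\langle y_*,a_j\rangle|\ge\eta$. Join $i$ and $j$ by an edge if $|\langle a_i,a_j\rangle|\ge\eta$. Let $J$ be the set of features connected to a root. Every $j\in J$ has $\|a_j\|\ge\eta/2$. The remaining features contribute $r=\sum_{j\notin J}w_j^*a_j$, and

$$
\|r\|^2=\Big\langle r,\,-y_*-\sum_{j\in J}w_j^*a_j\Big\rangle\le2\eta=\varepsilon/4. \tag{3}
$$

**Storing features.** Order $J$ so that every non-root has an earlier neighbor. For each $j$ in turn we will store $\theta_ja_j$ for some $\theta_j\in[1/2,3/2]$. It suffices to store, with $O(1)$ agents, a vector

$$
\kappa a_j\qquad\text{with}\qquad\eta/8\le|\kappa|\le8/\eta. \tag{4}
$$

Indeed, we then multiply by a stored number within $d^{-k}$ of $1/\kappa$, and obtain $|\theta_j-1|\le8d^{-k}/\eta\le1/2$.

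Suppose $j$ is a root. Make $F_j(y_*)$ available. Lemma 4.5(1) stores

$$
\pi\big(y_*-F_j(y_*)\big)=\frac{\langle y_*,a_j\rangle}{\|v_j\|^2}\,a_j .
$$

The coefficient has absolute value between $\eta/4$ and $2/\|v_j\|\le4/\eta$, so (4) holds.

Suppose instead that $j$ has an earlier neighbor $i$. We first hold $v_j$.

- If $j$ is finite, make $\xi_j$ available. Then $v_j=\tau_j(\xi_j-y_*)$ is parallel to a difference of outer points.
- If $j$ is infinite, then $v_j=u_j$ and $\langle u_j,a_i\rangle=\langle a_j,a_i\rangle\ne0$. Hold $a_i$. If $u_j$ is parallel to $a_i$, we are done. Otherwise, consider a rich line parallel to $a_i$. Only one of its points is orthogonal to $u_j$, so choose two available points $p,q$ on it that are not. Neither is the foot of the plane $p+\operatorname{span}\{a_i,u_j\}$. The points $F_j(p)$ and $F_j(q)$ are distinct, so one of them, say $F_j(p)$, is not that foot either. Make it available. Then $\{p,q,F_j(p)\}$ is a cluster, and Lemma 4.4(1) holds $p-F_j(p)$, a nonzero multiple of $u_j$.

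Now hold $a_j=\pi v_j$. Lemma 4.5(3) stores

$$
P_{a_j}(\theta_ia_i)=\frac{\theta_i\langle a_i,a_j\rangle}{\|a_j\|^2}\,a_j .
$$

The coefficient has absolute value between $\eta/8$ and $3/\|a_j\|\le6/\eta$, so (4) holds again.

**Forming the output.** For each $j\in J$, multiply $\theta_ja_j$ by a stored number within $d^{-k}$ of $w_j^*/\theta_j$. Add the results to obtain a stored vector $a$. By (3),

$$
\|y_*+a\|\le\|r\|+3d^{1-k}\le\sqrt\varepsilon .
$$

If $a=0$, output $y_*$. Otherwise hold $a$, and take two available points $p,q$ on a rich line parallel to it. The affine hull of $y_*,p,q$ contains $y_*+a$, so its foot has norm at most $\sqrt\varepsilon$. Compute this foot by Lemma 4.2 and output it.

**Size and depth.** We store at most $2d$ numbers by Lemma 4.6, each with its own group of $O(k)$ agents. No group depends on another. The rest of the network has $O(d)$ agents. The size is therefore $O(dk)$, and the depth is $O(d+k)=O(d)$. ∎

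## 5 Lower bounds on the number of agents

### 5.1 The adaptive designer setting

**Theorem 5.1.** *Let $b\ge1$ and $16\le k\le d$ be integers. There is a normalized Gaussian distribution on which every network with at most $b$ parents per agent and at most*

$$
\frac{dk}{16(b+1)(b+2)}
$$

*agents has excess error greater than $d^{-40k}$.*

A network depends on the covariance matrix only through a few linear measurements per agent. We show that few measurements can certify a solution of the normal equations only on a set of very small volume.

Let $V=V_1\oplus\dots\oplus V_s$ be an orthogonal sum of Euclidean spaces. Let $X(V)$ be the space of block-diagonal symmetric operators on $V$, with the Frobenius norm and the corresponding volume. Put

$$
K(V)=\{A\in X(V):A\succeq0,\ \operatorname{tr}A\le1\}.
$$

A set $\mathcal E\subseteq X(V)$ is a *$q$-query set* if membership in it is decided by a deterministic Borel procedure that evaluates $q$ linear functionals of $A$. Each functional may depend on the earlier answers. The set is *$(c,\delta)$-certified* if for every $A\in\mathcal E$ some $w$ satisfies $\|w\|\le2$ and $\|Aw-c\|\le\delta$.

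**Lemma 5.2.** *Suppose each of the $s$ blocks has dimension $k$, and put $D=sk$. Let $c\in V$ have a component of norm at least $\gamma$ in every block, where $0<\gamma\le1$, and let $0<\delta<\gamma/(4D)$. If $\mathcal E$ is a $(c,\delta)$-certified $q$-query set with $q\le Dk/8$, then*

$$
\operatorname{vol}\big(\mathcal E\cap K(V)\big)\le6\,(544\,s\delta/\gamma)^{\lceil D/2\rceil}.
$$

The proof is in Appendix C. The idea is that $\mathcal E$ is a union of lines, and every line through $K(V)$ reaches a singular matrix. A kernel vector of that matrix must be nearly orthogonal to $c$, which costs a factor of order $\delta/\gamma$ in volume. We then remove this vector and repeat.

*Proof of Theorem 5.1.* Let $s=\lfloor d/k\rfloor$ and $D=sk\ge d/2$. We use $D$ features and make the others copies of $x_1$. Split $V=\mathbb R^D$ into $s$ coordinate blocks of size $k$. Let $\gamma=1/(4d^2)$, $c=\gamma\mathbf 1$, and $\delta=d^{-20k}$.

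Let $\mathcal B\subseteq X(V)$ be the ball of radius $1/(4d)$ about $I/(2d)$. Every $\Sigma\in\mathcal B$ has its eigenvalues in $[1/(4d),3/(4d)]$, so $\mathcal B\subseteq K(V)$. For $\Sigma\in\mathcal B$, define

$$
x\sim N(0,\Sigma),\qquad w^*=\Sigma^{-1}c,\qquad Y=w^{*\top}x .
$$

Then $\mathbb E[xY]=c$ and $\|w^*\|_2\le d^{-1/2}$, so the distribution is normalized. The dimension of $X(V)$ is at most $dk\le d^2$. Hence $\mathcal B$ contains a cube of side $1/(2d^2)\ge d^{-3}$, and

$$
\operatorname{vol}\mathcal B\ge d^{-3dk}. \tag{5}
$$

Let $n$ be the integer part of the bound in the theorem, and fix a network with at most $n$ agents. Define a procedure on all of $X(V)$ by processing the agents in topological order. For each agent, let the columns of $U$ be the coordinate vector of its feature and the vectors assigned to its parents. Query the entries of $U^\top AU$, and assign to the agent the vector

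$$
U(U^\top AU)^+U^\top c,
$$

where $^+$ denotes the pseudoinverse. When $A=\Sigma\in\mathcal B$, this is the coefficient vector of the agent's prediction.

Let $w$ be the vector of the output agent. Query the $D$ entries of $Aw$, and accept if $\|w\|\le2$ and $\|Aw-c\|\le\delta$. The accepted set $\mathcal E$ is $(c,\delta)$-certified. The number of queries is at most

$$
n\binom{b+2}2+D\le\frac{dk}{32}+D\le\frac{Dk}8 .
$$

Since $544s\delta/\gamma\le2176d^3\delta\le d^{-19k}$, Lemma 5.2 gives $\operatorname{vol}(\mathcal E\cap\mathcal B)\le6d^{-19dk/4}$.

Suppose the network has excess error $(w-w^*)^\top\Sigma(w-w^*)\le\delta^2$ on some $\Sigma\in\mathcal B$. The eigenvalue bounds give $\|\Sigma w-c\|\le\delta$ and $\|w-w^*\|^2\le4d\delta^2\le1$. So $\Sigma\in\mathcal E$.

Pad each network to exactly $n$ agents, listed in topological order with the output last. There are at most $(dn^b)^n\le d^{(2b+1)n}\le d^{dk}$ such networks. Together their accepted sets cover a part of $\mathcal B$ of volume at most $6d^{-15dk/4}$. This is less than (5), so some $\Sigma\in\mathcal B$ lies in none of them. ∎

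*Proof of Theorem 1.1.* The three upper bounds are Fact 2.1, Theorem 4.1, and Fact 2.2.

For $\varepsilon\ge1/d$, let $k=\lfloor1/(2\varepsilon)\rfloor$. Take orthonormal features and $Y=(x_1+\dots+x_k)/k$. A network with fewer than $k/2$ agents misses more than $k/2$ of these features, so its error exceeds $1/(2k)\ge\varepsilon$. Thus $N_b(d,\varepsilon)\ge1/(8\varepsilon)$. By monotonicity, $N_b(d,\varepsilon)\ge d/8$ for all $\varepsilon\le1/d$.

For $\varepsilon\le1/d$, let $L=\log_d(1/\varepsilon)\in[1,\infty]$ and $k=\lfloor\min\{d,L/40\}\rfloor$. If $k\ge16$, Theorem 5.1 gives $N_b(d,\varepsilon)=\Omega(d\min\{d,L\})$. Otherwise $\min\{d,L\}<640$, and the bound $d/8$ gives the same conclusion. ∎

### 5.2 The oblivious designer setting

The next bound combines the Gaussian chain of [KRR26], as normalized in [BHH+26c], with the standard greedy argument for sequences that contain all permutations (see [KK76]).

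**Proposition 5.3.** *For $0\le\varepsilon\le1/4$ and every $b$, we have $\overline N_b(d,\varepsilon)=\Omega(d\min\{d,\varepsilon^{-1/3}\})$. With Fact 2.2, this gives $\overline N_b(d,\varepsilon)=\Theta(d^2)$ for $b\ge2$ and $\varepsilon\le d^{-3}$.*

*Proof.* Let $t=\lfloor\min\{\lceil d/2\rceil,(4\varepsilon)^{-1/3}\}\rfloor$. Fix a network with at most $td/2$ agents, and list their features in topological order. Choose distinct features $j_1,\dots,j_t$ by scanning this list. At each step, pick the unused feature whose next occurrence is latest or does not exist, and move to that occurrence. Each step advances more than $d/2$ positions or runs off the list. So $j_1,\dots,j_t$ is not a subsequence of the list.

Let $Z_0,\dots,Z_{t-1}$ be independent standard Gaussians, and let $Z_t=0$. Set $x_{j_\ell}=(Z_{\ell-1}-Z_\ell)/\sqrt2$, set all other features to zero, and let $Y=Z_0/(\sqrt2\,t)=\frac1t\sum_\ell x_{j_\ell}$. This distribution is normalized.

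For $m\ge\ell+2$, the feature $x_{j_m}$ is orthogonal to $Y$ and to $x_{j_1},\dots,x_{j_\ell}$. By induction along the list, each prediction therefore lies in the span of $x_{j_1},\dots,x_{j_\ell}$, where $j_1,\dots,j_\ell$ is the longest prefix that has appeared so far as a subsequence. Since $\ell<t$, the output is orthogonal to $Z_0+\dots+Z_{t-1}$. Its error is thus at least $1/(2t^3)>\varepsilon$. ∎

## A Proofs for holding a direction

If an affine subspace has foot $o$, then $\|y\|^2=\|o\|^2+\|y-o\|^2$ for all its points $y$. While working inside such a subspace, we may therefore move the origin to $o$. This changes neither feet nor comparisons of length.

### A.1 Clusters

**Lemma A.1.** *From a cluster $C$ of $O(1)$ points, $O(1)$ agents give a two-point cluster in $\operatorname{aff}C$ with the same foot.*

*Proof.* Compute $F(C)$ by Lemma 4.2. Take the two inputs of the first operation whose result is $F(C)$. Neither equals $F(C)$. ∎

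Call a cluster *good* if its foot is strictly shorter than every point $\xi_j$.

**Lemma A.2.** *Let $C$ be a good cluster whose foot $c$ is available, and let feature $j$ improve $c$. One agent gives a point $q\notin\operatorname{aff}C$ such that $C\cup\{c,q\}$ is a good cluster whose affine hull contains $F_j(c)$.*

*Proof.* The vector $v_j(c)$ is not orthogonal to $c$, so it is not a direction of $\operatorname{aff}C$. The subspace $L=\operatorname{aff}C+\mathbb Rv_j(c)$ contains $F_j(c)$, so its foot $o$ is strictly shorter than $c$. It suffices to find $q\in L\setminus\operatorname{aff}C$ with $q\ne o$.

If $j$ is finite, take $q=\xi_j=c+v_j(c)/\tau_j$, which is longer than $c$. If $j$ is infinite, then $\langle c,u_j\rangle\ne0$, so $\langle p,u_j\rangle\ne0$ for some $p\in C$. Both $F_j(c)$ and $F_j(p)$ lie in $L\setminus\operatorname{aff}C$. They are distinct because $p-c$ is not a multiple of $u_j$. So one of them differs from $o$. ∎

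### A.2 Forks

A *fork* is a triple $(a,p,q)$ of available points with

$$
F(a,p)=p,\qquad F(a,q)=q,\qquad\|a\|>\|p\|>\|q\|>\|F(a,p,q)\|.
$$

Its points span a plane. The construction of [BHH+26c] produces rotated copies of a planar configuration, but does not control the angle of rotation. We cancel the rotation by running the same operations again on a mirror image.

**Lemma A.3.** *Given a fork $(a,p,q)$ with foot $o$, $O(1)$ agents make two lines of its plane rich: the line through $o$ and $a$, and the line perpendicular to it at $o$.*

*Proof.* Identify the plane with $\mathbb C$ so that $o=0$ and the fork is $T=(1,\alpha,\beta)$, where $0<|\beta|<|\alpha|<1$. The operation $F$ commutes with multiplication by a complex number and with conjugation.

The line with foot $\nu\ne0$ is $\{y:\operatorname{Re}(y/\nu)=1\}$. It contains $1$ exactly when $\nu$ lies in

$$
\Gamma=\{1/(1+is):s\in\mathbb R\}.
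$$

Thus $\alpha,\beta\in\Gamma$. Substitution into the equation of the line verifies that

$$
F(\nu,\nu')=\nu\nu'\quad(\nu\ne\nu'\text{ in }\Gamma),\qquad
\frac1{F(1,\zeta)}=1+i\,\frac{\operatorname{Re}\zeta-1}{\operatorname{Im}\zeta}\quad(\zeta\notin\mathbb R). \tag{6}
$$

A *program* is a fixed sequence of operations $F$ with three inputs and three outputs. Call $\lambda$ a *multiplier* if some program turns $T$ into $\lambda T$. The number $1$ is a multiplier. Multipliers are closed under products, by composing programs. They are closed under $F$, by applying $F$ to corresponding outputs.

Let $G$ be the set of quotients $\lambda/\mu$ of multipliers with $\mu\ne0$. It is closed under products and under division by nonzero elements. It is also closed under $F$, since

$$
F(\lambda/\mu,\lambda'/\mu')=F(\lambda\mu',\lambda'\mu)/(\mu\mu').
$$

*Step 1: some multipliers.* An element of $\Gamma$ has argument in $(-\pi/2,\pi/2)$, and its modulus is the cosine of that argument. Let $\nu,\nu'\in\Gamma$ have different moduli, both below $1$. Then $\nu\nu'$ is not real. By (6), the point

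$$
\nu*\nu':=F(1,F(\nu,\nu'))=F(1,\nu\nu')
$$

lies in $\Gamma$. Its modulus is at most $|\nu\nu'|$, which is smaller than both $|\nu|$ and $|\nu'|$.

Put $\nu_1=\alpha*\beta$ and $\nu_2=\nu_1*\beta$. Any $\nu\in\Gamma$ constructed from $T$ with $|\nu|<|\beta|$ is a multiplier, because $\nu T=(\nu,F(\nu,\alpha),F(\nu,\beta))$. Hence $\nu_k$, $\nu_k*\alpha$, and $\nu_k*\beta$ are multipliers for $k=1,2$.

*Step 2: a field.* Let $S=\{s\in\mathbb R\setminus\{0\}:1+is\in G\}$. It contains the number $t$ defined by $\nu_1=1/(1+it)$. For nonzero reals $s,s'$ with $s+s'\ne0$, we have

$$
1/F\big(1,(1+is)(1+is')\big)=1-i\,\frac{ss'}{s+s'}, \tag{7}
$$

$$
F\big((1+is)(1-is/2),\,(1+is/4)^2\big)=is/2, \tag{8}
$$

$$
1/F\big(1,1/(is)\big)=1+is. \tag{9}
$$

Equations (7) and (9) follow from (6). In (8), the two points are distinct and both have imaginary part $s/2$.

Let $s\in S$. Applying (7) twice with equal arguments gives $-s/2\in S$ and $s/4\in S$. So $is/2\in G$ by (8). The same reasoning for $-s/2$ gives $-is/4\in G$. Therefore

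$$
-is=(is/2)^2/(-is/4)\in G .
$$

By (9), $-s\in S$, and repeating the argument for $-s$ gives $is\in G$. Together with (9), this shows that $S=\{s\in\mathbb R\setminus\{0\}:is\in G\}$ and that $-1\in G$.

It follows that $S$ is closed under negation and reciprocals. Equation (7) at $1/s$ and $1/s'$ gives $-1/(s+s')\in S$, so $S\cup\{0\}$ is closed under addition. Hence

$$
R=\{0\}\cup(G\cap\mathbb R)=t^{-1}(S\cup\{0\})
$$

is a field, and it contains $t^2=-(it)^2$. So $\mathbb K=R+itR$ is a field closed under conjugation. It contains $G\cap\Gamma$. It is contained in $G\cup\{0\}$, because $r+itr'=r(1+itr'/r)$ when $r\ne0$.

*Step 3: the field contains $\alpha$ and $\beta$.* Let $\zeta\in\{\alpha,\beta\}$. For $k=1,2$, the number $\omega_k=\nu_k/(\nu_k*\zeta)$ lies in $\mathbb K$. The line with foot $\nu_k*\zeta$ passes through $1$ and $\nu_k\zeta$. So the line

$$
\omega_ky+\overline{\omega_k}\,\overline y=2
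$$

passes through $1/\nu_k$ and $\zeta$. The points $1/\nu_1$ and $1/\nu_2$ are distinct and have real part $1$, while $\operatorname{Re}\zeta<1$. The two lines therefore meet only at $\zeta$. Cramer's rule gives $\zeta\in\mathbb K$.

*Step 4: the mirror image.* The nonzero numbers $it$, $it\overline\alpha$, and $it\overline\beta$ lie in $\mathbb K$, and hence in $G$. Let the multiplier $\mu\ne0$ be a common denominator for them. Each entry of the triple $\mu it\,\overline T$ is then a multiplier, and so is the first output of a program run on $T$. Construct this triple, and run the program for $\mu$ on it. The result is

$$
\mu it\,\overline{\mu T}=i\rho\,\overline T,\qquad\text{where }\rho=t|\mu|^2\in\mathbb R\setminus\{0\}.
$$

Every point constructed from $T$, other than $1$, has modulus below $1$. So $|\rho|<1$. Iterating the program $T\mapsto i\rho\overline T$ produces the first outputs $i\rho,\rho^2,i\rho^3,\rho^4,\dots$. After sixteen iterations both axes are rich.

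Finally, Steps 1 to 4 apply the displayed identities a bounded number of times. The only case distinctions concern which intermediate numbers vanish. So the length of the program is bounded by an absolute constant. ∎

### A.3 Proof of Lemma 4.3

*A good cluster.* Let $p_1$ be a shortest point among the $\xi_j$. Choose features $j,k$ such that $p_2=F_j(p_1)$ and $p_3=F_k(p_2)$ are strict improvements. There are four cases.

- If $j$ is finite, $\{p_1,\xi_j\}$ is a good cluster with foot $p_2$.
- If $k$ is finite, $\{p_2,\xi_k\}$ is a good cluster with foot $p_3$.
- If both are infinite and $\langle u_j,u_k\rangle\ne0$, then $p_3$ is not orthogonal to $u_j$, which is parallel to $p_1-p_2$. So the foot of $\{p_1,p_2,p_3\}$ is shorter than $p_3$, and this set is a good cluster.
- If both are infinite and $u_j\perp u_k$, then $\{p_1,p_2,F_k(p_1)\}$ spans the plane $p_1+\operatorname{span}\{u_j,u_k\}$. None of its points is orthogonal to both $u_j$ and $u_k$, so it is a good cluster.

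*A fork.* By Lemma A.1 we have a good cluster $\{p,p'\}$. Let $L$ be its line, and make its foot $c$ available. Lemma A.2 gives a point $q\notin L$ such that the plane through $L$ and $q$ has foot $o\notin L\cup\{q\}$. Let $\Lambda$ be the line through $o$ and $c$. It is perpendicular to $L$.

We claim that any available point $y$ of this plane outside $L\cup\Lambda$ yields a fork. The point $y'=F(c,y)$ is strictly shorter than $c$ because $y\notin L$. It differs from $o$ because $y\notin\Lambda$. The lines $py'$ and $p'y'$ meet only at $y'$, so one of them, say $py'$, misses $o$. Then $(p,c,F(p,y'))$ is a fork.

We are therefore done unless $q\in\Lambda$. In that case the line $pq$ meets $L\cup\Lambda$ only at $p$ and $q$. Its foot is not $q$, since it is not perpendicular to $\Lambda$. So $y=F(p,q)$ works unless $F(p,q)=p$. The same holds for $p'$.

If both choices fail, then $p$ and $p'$ lie on the circle with diameter $oq$. They are mirror images in $\Lambda$, and so $\|p\|=\|p'\|$. In this case $\{q,c\}$ is a good cluster with $\|q\|>\|p\|>\|c\|$. Repeat the argument with this cluster in place of $\{p,p'\}$. Its two points have different lengths, so the failure cannot recur. We obtain a fork, and Lemma A.3 gives a rich line.

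*The cluster $C_*$.* Start from a good two-point cluster and apply Lemma A.2 twice, computing feet by Lemma 4.2. The result is a good cluster of affine dimension three. Choose affinely independent points $y_0,\dots,y_3$ in it, and let $y_*$ be its foot.

Apply Lemma A.2 again, with a feature $j$ that minimizes $\|F_j(y_*)\|$. This adds $y_*$ to the cluster, and the new foot is no longer than any $F_j(y_*)$. One more application, with any improving feature, makes the foot strictly shorter. ∎

### A.4 Proof of Lemma 4.4

Let $C$ be a cluster of $O(1)$ points. Add to it eight available points of a rich line $L_0$, none equal to the foot of $L_0$. The result is still a cluster. We work in its affine hull, with the origin moved to its foot.

*Step 1: a rich line through the origin.* We may assume $0\notin L_0$. Lemma A.1 gives available points $p\ne0$ and $\lambda p$ with $\lambda\notin\{0,1\}$. Consider the line $\mathbb Rp$ and the spheres

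$$
\|q\|^2=\langle q,p\rangle,\qquad\|q\|^2=\lambda\langle q,p\rangle,\qquad(1+\lambda)\|q\|^2=2\lambda\langle q,p\rangle, \tag{10}
$$

omitting the third if $\lambda=-1$. Together they contain at most seven points of $L_0$. Choose an available $q\in L_0$ outside them.

The points $r=F(q,p)$ and $r'=F(q,\lambda p)$ are then nonzero and strictly shorter than $q$. Let $\Delta$ be the area of the parallelogram spanned by $p$ and $q$. We have

$$
\|r\|=\frac{\Delta}{\|q-p\|},\qquad\|r'\|=\frac{|\lambda|\Delta}{\|q-\lambda p\|}.
$$

These norms are equal exactly when the third equation in (10) holds. If they differ, then $(q,r,r')$ or $(q,r',r)$ is a fork with foot $0$.

If they are equal, then $\lambda=-1$ and $q\perp p$. Now $r$ and $r'$ are mirror images in $\mathbb Rq$, so $q'=F(r,r')$ is a nonzero multiple of $q$ that is shorter than $q$. For nonzero $y\perp p$ we have $\|F(p,y)\|^{-2}=\|p\|^{-2}+\|y\|^{-2}$. Hence $(p,F(p,q),F(p,q'))$ is a fork with foot $0$.

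In both cases, Lemma A.3 gives a rich line through $0$.

*Step 2: other lines through the origin.* Let $\Lambda$ be any rich line through $0$, and let $q\notin\Lambda$ be available. Join $q$ to four nonzero available points of $\Lambda$. These four lines are distinct and miss $0$, and at most one has foot $q$. In the plane spanned by $\Lambda$ and $q$, at most two lines through $q$ lie at any given distance from $0$. So two of the four feet form a fork with first point $q$. By Lemma A.3, we can make rich both $\mathbb Rq$ and its perpendicular through $0$ in that plane.

In particular, $\mathbb Rp$ can be made rich for every available $p\ne0$. Taking $\Lambda=\mathbb Rp$ then shows that

$$
\mathbb R(p-P_qp)\ \text{ can be made rich for all linearly independent available points } p,q. \tag{11}
$$

*Item 1.* Let $p\ne q$ be points of $C$, and make $r=F(p,q)$ available. If $r=0$, then $p-q$ is parallel to $p$. Otherwise, one of the two points, say $p$, differs from $r$, and $p-P_rp=p-r$ is a nonzero multiple of $p-q$. In either case, Step 2 makes the line $\mathbb R(p-q)$ rich.

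*Item 2.* Let $u,v$ be independent held vectors. Form $C$ from two available points of each of their rich lines, avoiding the feet of those lines. The proof of item 1 makes $\mathbb Ru$ and $\mathbb Rv$ rich lines through a common origin. By (11), $v-P_uv$ can be held. For dependent $u,v$ this is trivial.

Gram–Schmidt now gives a held orthogonal basis of $U$. Removing the components of $v$ along this basis one at a time holds $v'=v-P_Uv$. Finally, $P_Uv=v-P_{v'}v$.

*Item 3.* Let held vectors $a_i$ span $U$. By item 2 we can hold $a_i'=P_U(a_i-P_{U'}a_i)$. For $a\in U$ we have $\langle a,a_i'\rangle=\langle a-P_{U'}a,a_i\rangle$. These numbers all vanish if $a\in U'$. Conversely, if they all vanish, then $\|a-P_{U'}a\|^2=\langle a-P_{U'}a,a\rangle=0$.

So $U\cap U'$ is the orthogonal complement in $U$ of $U''=\operatorname{span}\{a_i'\}$. It is spanned by the vectors $a_i-P_{U''}a_i$, which item 2 holds. ∎

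## B Proofs for arithmetic

*Proof of Lemma 4.5.* The vector $0$ is stored because $e$ is held. Lemma 4.4(3) gives two rules, each costing $O(1)$ agents.

**Differences.** If $a\ne a'$ are stored, then $a-a'$ can be held. Indeed,

$$
\operatorname{span}\{e+a,e+a'\}\cap\operatorname{span}\{a,a'\}=\mathbb R(a-a').
$$

**Crossings.** Let $a,a'$ be stored, and let $u,v\in W$ be held and independent. If $y\in(a+\mathbb Ru)\cap(a'+\mathbb Rv)$, then $y$ can be stored. Indeed, $e+y$, $u$, and $v$ are independent, so

$$
\operatorname{span}\{e+a,u\}\cap\operatorname{span}\{e+a',v\}=\mathbb R(e+y).
$$

We first store $a=\pi(p-y_0)$ for any outer point $p$. The vector $s=\pi(y_2-y_0)$ can be stored because $e+s=y_2-y_0$. If $a$ is independent of $s$, it is the crossing of $\mathbb R\,\pi(p-y_0)$ and $s+\mathbb R\,\pi(p-y_2)$, and both directions can be held. This applies in particular to $s'=\pi(y_3-y_0)$, since $y_0,\dots,y_3$ are affinely independent. If $a$ is a nonzero multiple of $s$, use $y_3$ and $s'$ in place of $y_2$ and $s$. Item 1 now follows from item 2.

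*Item 2.* For independent $a,a'$, we have

$$
a+a'\in(a+\mathbb Ra')\cap(a'+\mathbb Ra),\qquad a-a'\in(a+\mathbb Ra')\cap\mathbb R(a-a').
$$

For dependent $a,a'$, we may assume $a'\neq0$ and $a\pm a'\ne0$. Choose $r\in\{s,s'\}$ independent of $a'$, and compute $((a+r)\pm a')-r$. Each nontrivial operation here has independent arguments.

*Item 3.* We have $e+P_va=P_{\operatorname{span}\{e,v\}}(e+a)$, which Lemma 4.4(2) holds.

*Item 4.* If $a$ and $a'$ are independent, then $\lambda a$ is the crossing of $\mathbb Ra$ and $\lambda a'+\mathbb R(a-a')$. If $a$ is a nonzero multiple of $a'$, choose $r\in\{s,s'\}$ independent of $a'$. Store $\lambda r$ first, and then use the pair $(r,\lambda r)$. The case $a=0$ is trivial. ∎

## C Proofs for the lower bound

### C.1 Query sets and lines

**Lemma C.1.** *Let $\mathcal E$ be a $q$-query set in a Euclidean space of dimension $m>q$. Let $B$ and $K$ be Borel sets such that $\operatorname{length}(\ell\cap B)\ge\beta\operatorname{length}(\ell\cap K)$ for every line $\ell$. Then $\operatorname{vol}(\mathcal E\cap B)\ge\beta\operatorname{vol}(\mathcal E\cap K)$.*

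*Proof.* View each query as an inner product with a vector. Replace that vector by its normalized component orthogonal to the earlier queries. If this component is zero, use any unit vector orthogonal to them, chosen by a fixed Borel rule. The new answers determine the old ones. Continue with further orthonormal queries until there are $m$.

The map from a point to its $m$ answers is a Borel bijection onto $\mathbb R^m$ that preserves norms. For a standard Gaussian input, each answer is standard Gaussian conditionally on the earlier ones. So the map preserves Gaussian measure. The Gaussian density is a positive function of the norm, so the map also preserves volume.

Fixing the first $m-1$ answers leaves a line, which the last answer parametrizes by length. Since $q\le m-1$, this line lies entirely inside or entirely outside $\mathcal E$. The claim follows from Fubini's theorem. ∎

### C.2 Proof of Lemma 5.2

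Put $\eta=\delta/(2D)$ and $\theta=4\delta/\gamma<1$. We remove one dimension at a time, and we reuse the names $V,c,\mathcal E$ for the current objects. After $t$ steps, the following will hold:

- $V$ has $s$ blocks and dimension $D-t$;
- every block component $c_i$ has norm at least $\gamma-2t\delta$;
- $\mathcal E$ is a $(c,\delta+2t\eta)$-certified $q$-query set.

For $t\le D$, these bounds give $\|c_i\|\ge\gamma/2$ and $\delta+2t\eta\le2\delta$. We describe the next step when $t<\lceil D/2\rceil$.

*Moving to the boundary.* Let $k_i=\dim V_i$. Since $\sum_ik_i>D/2$, Cauchy–Schwarz gives

$$
\dim X(V)\ge\frac12\sum_ik_i^2>\frac{D^2}{8s}=\frac{Dk}{8}\ge q .
$$

Let $B=\{A\in K(V):\lambda_{\min}(A)\le\eta\}$. The convex set $K(V)$ lies in the unit ball, so a line meets it in a segment of length at most $2$. A positive definite endpoint of this segment must be a point where the line leaves through $\operatorname{tr}A=1$ with the trace increasing. This cannot happen at both ends, so some endpoint is singular. All points of the segment within distance $\eta$ of that endpoint lie in $B$. Lemma C.1 gives

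$$
\operatorname{vol}(\mathcal E\cap K(V))\le\frac2\eta\operatorname{vol}(\mathcal E\cap B). \tag{12}
$$

*Removing an eigenvector.* Every $A\in B$ has a block $i$ with least eigenvalue $\sigma\in[0,\eta]$ and a corresponding unit eigenvector $v\in V_i$. Let $V'=V\cap v^\perp$, and let $I_i$ be the projection onto $V_i$. Then $A=A'+\sigma I_i$, where $A'\in K(V')$ is extended by $A'v=0$. For fixed $i,\sigma,v$, define

$$
\mathcal E'=\{A'\in X(V'):A'+\sigma I_i\in\mathcal E\}.
$$

This is a $q$-query set. For each $A'\in\mathcal E'$, some $w$ with $\|w\|\le2$ satisfies

$$
\|A'w-c\|\le\delta+2(t+1)\eta\le2\delta .
$$

Taking the component along $v$ shows that $\mathcal E'$ is empty unless $|\langle v,c_i\rangle|\le2\delta$. Call $v$ *admissible* if it satisfies this inequality. Taking the component in $V'$ shows that, for admissible $v$, the triple $(V',P_{V'}c,\mathcal E')$ has the three listed properties at step $t+1$.

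*The volume element.* Admissible vectors lie in the band $|\langle v,c_i/\|c_i\|\rangle|\le\theta$ of the unit sphere of $V_i$. This band is empty when $k_i=1$, and it has length at most $2\pi\theta$ when $k_i=2$. For $k_i\ge3$, its area is at most $2\theta$ times the area of the unit sphere in $\mathbb R^{k_i-1}$. Unit spheres have area below $34$ in every dimension, so the band always has measure at most $68\theta$.

Let $n=k_i-1\ge1$, and let $A_i'$ be the block of $A'$ on $V_i\cap v^\perp$. Almost every $A$ has a simple least eigenvalue in block $i$, so $v$ is determined up to sign. Moving $v$ by $dv$ changes the off-diagonal part between $v$ and $v^\perp$ by $-A_i'\,dv$. Each off-diagonal entry has Frobenius weight $\sqrt2$. Accounting for the sign of $v$, the volume element is

$$
dA=\tfrac12\,2^{n/2}\det(A_i')\;d\sigma\,dv\,dA' .
$$

Since $A_i'\succeq0$ has trace at most $1$, we have $\det A_i'\le n^{-n}$. The factor in front of $d\sigma\,dv\,dA'$ is therefore at most $1$. Summing over the $s$ blocks and using (12), we obtain

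$$
\operatorname{vol}(\mathcal E\cap K(V))\le\frac2\eta\cdot s\cdot\eta\cdot68\theta\cdot\sup\operatorname{vol}(\mathcal E'\cap K(V'))=\frac{544\,s\delta}\gamma\,\sup\operatorname{vol}(\mathcal E'\cap K(V')),
$$

where the supremum is over $i$, $\sigma$, and admissible $v$.

Apply this inequality $\lceil D/2\rceil$ times. The last set lies in a unit ball, whose volume is below $6$ in every dimension. This proves the lemma. ∎
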